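# Differentiable Top-k with a Hard Budget: Sparsity Is Free Above the Token Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional computation calls for a top-$k$ mask that is both regular and sparse. Regularized masks produce exact zeros, but near ties they can activate all $n$ experts. We ask how much regularity is lost when at most $m$ experts may be active on *every* input. For tokens of dimension $d$, a classical topological argument shows that continuity can be impossible when $m<k+d$. We prove that just above this threshold, only a constant factor is lost. Every $L$-Lipschitz relaxed top-$k$ router on $\mathbb R^d$ can be replaced by an infinitely differentiable one with at most $\lceil(1+\eta)(k+d)\rceil$ active experts and Lipschitz constant $C(\eta)L$. The new router uses only experts that the original uses within distance $k/L$. The constant is independent of $n$, $k$ and $d$. The Lipschitz statement also holds for arbitrary token sets of intrinsic dimension $d$. As applications, we determine the optimal worst-case Lipschitz constant of sparse top-$k$ routing, and we sparsify softmax layers while preserving the order of their Lipschitz bound.

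## 1. Introduction

A sparse mixture of experts sends each token to the $k$ experts with the highest scores (Shazeer et al., 2017). Memory layers do the same with a table of keys (Lample et al., 2019), and some architectures choose among a million experts (He, 2024). Such layers are affordable because the number of experts evaluated per token does not grow with their total number $n$.

The hard top-$k$ mask is discontinuous, however. Sander et al. (2023) therefore sought a relaxation that is differentiable *and* sparse, and proposed to regularize a linear program over the permutahedron. Their masks have exact zeros, but the number of nonzeros depends on the input. If all scores are equal, every permutation-equivariant mask activates all $n$ experts. Weakening the regularization makes near ties rarer, at the price of steeper transitions.

This leaves a basic question. If the number of active experts is capped on every input, how much steeper must the router be? We show that there is a sharp threshold at $k+d$, where $d$ is the dimension of the tokens. Our contributions are as follows.

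- After reviewing related work in §2 and the topological obstruction in §3, we state the main theorem in §4. Any router can be reduced to $(1+\eta)(k+d)$ active experts, with a loss in the Lipschitz constant that is independent of $n$, $k$ and $d$.
- In §5, we describe the construction. It combines sampling, Kirszbraun extension and a percolation argument, and ends with a Euclidean projection onto the permutahedron.
- In §6, we show that the optimal worst-case Lipschitz constant at margin $\delta$ is $\Theta(k\sqrt d/\delta)$, with or without this budget. We also approximate any softmax layer to accuracy $\varepsilon$ with $O(d/\varepsilon^2)$ active experts and a comparable Lipschitz bound.

These are existence results. They bound the number of experts evaluated, and not the time needed to compute the router (see §7).

## 2. Related work

**Differentiable operators.** Sparsemax (Martins & Astudillo, 2016) and regularized linear programs over the permutahedron (Blondel et al., 2020; Sander et al., 2023) give relaxations with exact zeros. Other approaches use perturbation (Berthet et al., 2020) or smoothed dynamic programming (Vivier-Ardisson et al., 2026). Tran Huu et al. (2026) make a mixture of experts continuous by activating all near-tied experts, and they control the average number of extra experts. Epasto et al. (2020) study the trade-off between accuracy and Lipschitz constant for $k=1$. None of these works caps the support on every input.

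**Partitions of unity.** For $k=1$, a router is a partition of unity, and this literature is the closest to our work. Without a bound on the multiplicity, random partitions and averaging give good Lipschitz constants (Lee & Naor, 2005). Multiplicity $d+1$ is obtained from triangulations of $\mathbb R^d$; see Licht (2023) for explicit estimates. Quantitative simplicial approximation (Chambers et al., 2018) preserves the Lipschitz constant of a given map, but only up to a factor that depends on the complexes involved. To our knowledge, no dimension-free comparison was known at multiplicity $O(d)$, even for $k=1$.

**Correlated sampling.** A randomized hard router can be Lipschitz *in expectation*. This is classical for $k=1$ (Kleinberg & Tardos, 2002) and now known with an absolute constant for all $k$ (Anari et al., 2026; Cesari & Colomboni, 2026). The individual realizations are discontinuous. We need one map that is regular everywhere.

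**Borrowed techniques.** Restricting a map to a net and extending it by Kirszbraun's theorem is a standard approximation device (Benyamini & Lindenstrauss, 2000). Lipschitz graphs that avoid a random set were introduced by Dirr et al. (2010) for independent sites. Our sites are dependent, so we use the hierarchical decomposition of sparse errors due to Gács, in the form given by Durand et al. (2012). Perturbing in rounds of decreasing amplitude follows Donaldson (1996).

## 3. Background

**Notation.** Tokens $z$ lie in a set $X\subseteq\mathbb R^D$, with Euclidean norm $|\cdot|$ and closed balls $B(z,r)$. An $\varepsilon$-net is a maximal $\varepsilon$-separated subset. We write $x_{[i]}$ for the $i$-th largest entry of $x$, $\circ$ for the entrywise product, and $\operatorname{clip}(t)=\min(1,\max(0,t))$. Scalar functions act on vectors entrywise. For $f\colon X\to\mathbb R^n$, let

$$\operatorname{Lip}(f)=\sup_{z\ne z'}\frac{\|f(z)-f(z')\|_1}{|z-z'|}.$$

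This quantity bounds the gradient backpropagated through $f$ when the incoming gradient has entries in $[-1,1]$. We define $\operatorname{Lip}_2$ in the same way with the $\ell_2$ norm. Kirszbraun's theorem (1934) states that $f$ extends to $\mathbb R^D$ with the same $\operatorname{Lip}_2$. The letter $C$ denotes constants that are absolute unless arguments are shown.

**Permutahedron.** Fix integers $1\le k<n$. The convex hull of the hard top-$k$ masks is

$$P=\Big\{y\in[0,1]^n:\sum_i y_i=k\Big\}.$$

The Euclidean projection onto $P$ is $\Pi(w)=\operatorname{clip}(w-\tau)$, where $\tau$ is any scalar for which the entries sum to $k$. This is the quadratically regularized mask of Sander et al. (2023).

**Routers.** A *router* is a map $y\colon X\to P$. A map into $\mathbb R^n$ has *budget* $m$ if each of its values has at most $m$ nonzero entries. *Scores* are arbitrary 1-Lipschitz functions $x_1,\dots,x_n\colon X\to\mathbb R$. A router is *$\delta$-faithful* to the scores if, at every token,

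$$x_i<x_{[k]}-\delta\ \Rightarrow\ y_i=0,\qquad x_i>x_{[k+1]}+\delta\ \Rightarrow\ y_i=1.$$

It thus agrees with the hard mask on all experts that are not nearly tied.

**Dimension.** Let $d,A\ge1$. We say that $X$ has *dimension $(d,A)$* if, for all $0<r\le R$, every $r$-separated subset of $X$ inside a ball of radius $R$ has at most $(AR/r)^d$ points. This property passes to subsets and is invariant under scaling. By comparing volumes, $\mathbb R^d$ has dimension $(d,3)$.

The following obstruction is a classical consequence of Brouwer's theorem. A proof is included in Appendix A.2.

**Proposition 1** (Topological threshold). *Let $n\ge k+d$ and $\delta>0$. There are scores on $\mathbb R^d$ for which no continuous $\delta$-faithful router has budget less than $k+d$.*

## 4. Main result

**Refining a router.** We compare a sparse router directly with a given dense one.

**Definition 1** (Refinement). *A router $y$ $\rho$-refines a router $p$ if, for all $z\in X$ and all $i$,*

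- *$y_i(z)=0$ whenever $p_i$ vanishes on $X\cap B(z,\rho)$, and*
- *$y_i(z)=1$ whenever $p_i(z)=1$.*

For $\rho=0$, this says that $y(z)$ lies in the smallest face of $P$ containing $p(z)$.

**Theorem 1** (Sparsification of routers). *Let $X\subseteq\mathbb R^D$ have dimension $(d,A)$, and let $p\colon X\to P$ be a Lipschitz router. Let $\eta\in(0,1]$, $\rho>0$, and let $m$ be an integer with*

$$m\ge(1+\eta)(k+d).$$

*Then there is a router $y$ with budget $m$ that $\rho$-refines $p$ and satisfies*

$$\operatorname{Lip}(y)\le C(\eta,A)\Big(\operatorname{Lip}(p)+\frac k\rho\Big).$$

*If $X$ is convex, $y$ can be taken to be the restriction of a $C^\infty$ map $\mathbb R^D\to P$.*

The proof is completed in Appendix A.9. The constant does not depend on $n$, $k$, $d$, $D$ or the diameter of $X$.

**Comparison with the best dense router.** Fix any scores. Let $L_m(\delta)$ be the infimum of $\operatorname{Lip}(y)$ over $\delta$-faithful routers with budget $m$, so that $L_n(\delta)$ is the unconstrained optimum. Since $x_i-x_{[k]}$ is 2-Lipschitz, a $\rho$-refinement of a $\delta$-faithful router is $(\delta+2\rho)$-faithful. Taking $\rho=\eta\delta/2$ gives

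$$L_m\big((1+\eta)\delta\big)\le C(\eta,A)\Big(L_n(\delta)+\frac k\delta\Big)\qquad\text{for } m\ge(1+\eta)(k+d).$$

This holds for each choice of scores. In contrast, $L_m(\delta)$ can be infinite for $m<k+d$, by Proposition 1.

## 5. Construction

By compactness, it suffices to treat finite token sets with constants independent of their size. **Throughout this section, $X$ is finite and has dimension $(d,A)$.**

**Reduction to two steps.** We first reach a budget of the right order, and then lower it to the threshold.

**Proposition 2** (Linear budget). *For every router $p$ and every $\rho>0$, there is a router $b$ with budget $C(A)(k+d)$ that $\rho$-refines $p$ and satisfies $\operatorname{Lip}(b)\le C(\operatorname{Lip}(p)+k/\rho)$.*

**Proposition 3** (Sharp budget). *Let $C'\ge1$, $L>0$ and $\eta\in(0,1]$. Let $b$ be a router with budget $C'(k+d)$ and $\operatorname{Lip}(b)\le L$. For every integer $m\ge(1+\eta)(k+d)$, there is a router $y$ with budget $m$ that $0$-refines $b$ and satisfies $\operatorname{Lip}(y)\le C(\eta,A,C')L$.*

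See Appendices A.7 and A.8. The proofs rest on four lemmas, proved in Appendices A.3 to A.6.

**From coarse to fine scales.** Sampling experts controls how the router changes between points of a net. It does not directly control derivatives, whose entries can be very uneven. For binary vectors, however, the $\ell_1$ distance is the squared $\ell_2$ distance, so Kirszbraun's theorem can fill in the finer scales. Thresholding then restores sparsity, and sparsity converts the $\ell_2$ bound back to $\ell_1$.

**Lemma 1** (Extension and thresholding). *Let $Z\subseteq\mathbb R^N$, $\varepsilon>0$, and $\chi\colon Z\to[0,1]^n$ with $\operatorname{Lip}(\chi)\le K$. There is $\psi\colon\mathbb R^N\to[0,1]^n$ with $\operatorname{Lip}_2(\psi)\le3\sqrt{K/\varepsilon}$ and the following property. If $z\in Z$ and $|z'-z|\le\varepsilon$, then $\psi_i(z')=\chi_i(z)$ for all but at most $81K\varepsilon$ of the indices $i$ with $\chi_i(z)\in\{0,1\}$.*

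**Avoiding rare failures.** With $O(d)$ samples, a local estimate fails with probability $e^{-\Omega(d)}$. This pays for a union bound over one ball, but not over all of $X$. We therefore add a coordinate along which the randomness is gradually renewed, and work in $Y=X\times\mathbb R$. We then read the router off a graph that misses every failure.

We write points of $Y$ as $v=(z_v,t_v)$. A finite set $T\subset Y$ is *spread* if, for each $u\in T$, the other points can be listed as $u_1,u_2,\dots$ with $|u-u_j|\ge20j$. Subsets of spread sets are spread.

**Lemma 2** (Avoidance). *There is an absolute constant $C_0$ with the following property. Let $V\subset Y$ be countable and let $q=(2A)^{-C_0d}$. Let $\mathcal B^1,\mathcal B^2$ be random subsets of $V$ such that, for $e=1,2$ and every spread $T\subset Y$,*

$$\Pr\big[\mathcal B^e\text{ meets }B(u,1)\text{ for every }u\in T\big]\le q^{|T|}.\tag{1}$$

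*Then, with positive probability, there is a 1-Lipschitz $F\colon X\to\mathbb R$ whose graph is at distance at least $1$ from $\mathcal B^1\cup\mathcal B^2$.*

**Sampling.** Applying these two lemmas to a Poisson sample gives the main ingredient of Proposition 2.

**Lemma 3** (Sampling). *There is $C_1=C_1(A)$ with the following property. Let $M\ge C_1d$ and $r>0$. Let $f\colon X\to[0,1]^n$ satisfy $\|f(z)\|_1\le M$ for all $z$ and $\operatorname{Lip}(f)\le M/r$. Then there is $a\colon X\to[0,1]^n$ with budget $4M$ such that*

$$\operatorname{Lip}(a)\le CM/r,\qquad\|a(z)\|_1\ge0.6\,\|f(z)\|_1-M/1000,$$

*and $a_i(z)=0$ whenever $f_i$ vanishes on $X\cap B(z,r)$.*

**Breaking ties.** For large $\beta$, the vector $\Pi(\beta w)$ has $s$ fractional entries only if $s$ entries of $w$ are nearly tied. After a random perturbation, a tie at precision $\varepsilon$ has probability about $\varepsilon^{s-1}$. A unit ball of $Y$ contains about $\varepsilon^{-(d+1)}$ points at that precision. Comparing these exponents gives the sharp threshold.

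**Lemma 4** (Tie breaking). *For $\theta\in(0,1]$, there are $\gamma\in(0,1]$ and $C_2$, depending only on $\theta$ and $A$, with the following property. Let $s,M$ be integers with $d+2+\theta M\le s\le M$, and let $K,h>0$. Let $w\colon X\to\mathbb R^n$ have $\operatorname{Lip}(w)\le K$. Let $\chi\colon X\to[0,1]^n$ have budget $M$ and $\operatorname{Lip}(\chi)\le K/h$. Then there is $\xi\colon X\to\mathbb R^n$ with $0\le\xi\le h\chi$ and $\operatorname{Lip}(\xi)\le C_2K$ such that*

$$\sum_{i\in S}|w_i(z)+\xi_i(z)-\tau|\ge\gamma hM$$

*for all $z\in X$, all $\tau\in\mathbb R$, and all $S\subseteq\{i:\chi_i(z)=1\}$ of size $s$.*

## 6. Applications

**Optimal top-$k$ routers.** Applying Theorem 1 to a perturbed top-$k$ mask settles the worst case over all scores.

**Corollary 1** (Optimal Lipschitz constant). *Let $\eta\in(0,1]$ and $\delta>0$. For any $n$ and any scores on $\mathbb R^d$, there is a $C^\infty$, $\delta$-faithful router with budget $\lceil(1+\eta)(k+d)\rceil$ and*

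$$\operatorname{Lip}(y)\le C(\eta)\,k\sqrt d/\delta.$$

*For some $n$ and some scores, every $\delta$-faithful router, of any budget, has $\operatorname{Lip}(y)\ge k\sqrt d/(6\delta)$.*

See Appendix A.10. For comparison, take $k=1$ and interpolate on the Freudenthal–Kuhn triangulation with simplices of diameter $\delta$. In a suitable direction, all $d+1$ barycentric coordinates change at a rate of order $1/\delta$. The Lipschitz constant of this interpolation is therefore of order $d/\delta$.

**Sparse softmax layers.** Theorem 1 also yields approximation of a layer's output. We apply it with tuples of experts in place of experts, and combine it with Maurey's sampling argument (Pisier, 1981).

**Corollary 2** (Softmax layers). *Let $X$ have dimension $(d,A)$. Let $x_1,\dots,x_n$ be $L$-Lipschitz real functions on $X$. Let $E_1,\dots,E_n$ be $L$-Lipschitz maps from $X$ to the unit ball of a Hilbert space, and put $\Phi=\sum_i\operatorname{softmax}(x)_iE_i$. For every $\varepsilon\in(0,1)$, there are continuous probability weights $y$ with budget $Cd/\varepsilon^2$ such that $\Psi=\sum_iy_iE_i$ is $C(A)L$-Lipschitz and*

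$$\sup_{z\in X}\|\Psi(z)-\Phi(z)\|\le\varepsilon.$$

See Appendix A.11. The bounds are independent of $n$, of the output dimension and of the magnitude of the scores.

## 7. Discussion

**Need for the slack $\rho$.** One cannot ask for a $0$-refinement with comparable Lipschitz constant. Take $k=1$, $X=\mathbb R^2$ and $n=N^2$. Let $\Gamma_1,\dots,\Gamma_n$ be the cosets of $N\mathbb Z^2$ in $\mathbb Z^2$, and let $p_i(z)$ be proportional to $\min(1,2\operatorname{dist}(z,\Gamma_i))$. At most one of these numbers differs from $1$ at any point, so $\operatorname{Lip}(p)\le4/(n-1)$. If $y$ $0$-refines $p$, then $y_i\le N\operatorname{Lip}(y)$ everywhere. Budget $m$ then forces $\operatorname{Lip}(y)\ge1/(mN)$, and the ratio to $\operatorname{Lip}(p)$ is unbounded in $N$.

**Dependence on $\eta$.** For fixed $A$, the proof gives $C(\eta,A)=\exp(O(\eta^{-1}\log(2/\eta)))$. We do not know whether a polynomial bound holds, or whether a dimension-free constant is possible at $m=k+d$ exactly.

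**Scope.** The theorem saves expert evaluations when $n$ is much larger than $k+d$. It concerns regularity in the token. Parameters of the scores can be appended to the token, but they then count towards $d$. The construction uses nets of exponential size, and we leave open whether an efficiently computable router has the same guarantees.

## 8. Conclusion

The worst-case cost of differentiable top-$k$ routing is governed by the dimension of the tokens. Below $k+d$ active experts, continuity can be impossible. With $(1+\eta)(k+d)$ active experts and a small slack in the margin, the regularity of any dense router can be matched up to a constant factor and an additive term $k/\delta$.

## A. Proofs

### A.1 Elementary facts

**(F1) Counting.** An $r$-separated subset of $Y$ in a ball of radius $R\ge r$ has at most $(5AR/r)^{d+1}$ points.

Indeed, cover its projection to $X$ by $(3AR/r)^d$ balls of radius $r/3$. Cover its projection to $\mathbb R$ by at most $5R/r$ intervals of length $r/2$. Each product has diameter less than $r$.

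**(F2) Normalization.** Let $\phi,\phi'\colon\mathbb R\to\mathbb R^n$ have nondecreasing entries, with $\sup_\tau\|\phi(\tau)-\phi'(\tau)\|_1\le c$. If $\phi(\tau)$ and $\phi'(\tau')$ have the same sum, then $\|\phi(\tau)-\phi'(\tau')\|_1\le2c$.

Indeed, monotonicity gives $\|\phi'(\tau)-\phi'(\tau')\|_1=|\sum_i\phi_i'(\tau)-\sum_i\phi_i(\tau)|\le c$. In particular, $\Pi$ is 2-Lipschitz from $\ell_1$ to $\ell_1$.

**(F3) Fractional mass.** For $y\in P$, put

$$\bar y=\min(y,1-y),\qquad\sigma(y)=1+\|\bar y\|_1\in[1,1+k].$$

Both are 1-Lipschitz in $y$ for the $\ell_1$ norm. Let $H=\{i:y_i\ge1/2\}$ and $\lambda=\sum_{i\notin H}y_i$. Then $|H|\le2k$. If $|H|<k$, then

$$\lambda\ge k-|H|\qquad\text{and}\qquad\lambda\ge\sigma(y)/2.$$

Both inequalities follow from $0\le\sum_{i\in H}(1-y_i)=\lambda-(k-|H|)\le\lambda-1$.

**(F4) Gluing.** A sum of $K$-Lipschitz maps, at most two of which are nonzero at each point, is $4K$-Lipschitz.

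### A.2 Topological threshold - Proof of Proposition 1

Identify $\mathbb R^d$ with $\{z\in\mathbb R^{d+1}:\sum_iz_i=0\}$. Set $x_i(z)=z_i$ for $i\le d+1$. Give $k-1$ further experts the score $|z|+2\delta$, and give the rest the score $-|z|-2\delta$. A faithful router gives these two groups the weights $1$ and $0$. Hence $(y_1,\dots,y_{d+1})$ is a probability vector.

Since $x_{[k]}=\max_iz_i\ge0$, the weight $y_i$ vanishes on the facet $z_i=-2\delta$ of the simplex $\{z:\min_iz_i\ge-2\delta\}$. A continuous map between simplices that sends each facet into the corresponding facet has degree one, and so is onto. At a preimage of the barycenter, $k+d$ experts are active. ∎

### A.3 Extension and thresholding - Proof of Lemma 1

On an $\varepsilon$-net of $Z$, we have

$$\|\chi(v)-\chi(v')\|_2^2\le K|v-v'|\le(K/\varepsilon)|v-v'|^2.$$

Let $G$ be a Kirszbraun extension of $\chi$ from the net, and set $\psi=\operatorname{clip}(3G-1)$. Let $z\in Z$ and $|z'-z|\le\varepsilon$. Passing through a net point within $\varepsilon$ of $z$ gives

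$$\|G(z')-\chi(z)\|_2\le2\varepsilon\sqrt{K/\varepsilon}+\sqrt{K\varepsilon}=3\sqrt{K\varepsilon}.$$

So at most $81K\varepsilon$ entries differ by more than $1/3$. Every other entry with $\chi_i(z)\in\{0,1\}$ has $\psi_i(z')=\chi_i(z)$. ∎

### A.4 Avoidance - Proof of Lemma 2

**Hierarchy of failures.** Let $U$ be a 1-net of $Y$. Let $U_0$ consist of the $u\in U$ for which $B(u,1)$ meets $\mathcal B^1\cup\mathcal B^2$. Let $T\subset U$ be spread. If $T\subseteq U_0$, then one of the two sets $\mathcal B^e$ accounts for at least half of $T$. Summing (1) over the $2^{|T|}$ assignments of points to sets gives

$$\Pr[T\subseteq U_0]\le(2\sqrt q)^{|T|}.$$

Set $\alpha_0=80$, $\beta_r=2^{r+7}\alpha_r$ and $\alpha_{r+1}=8\beta_r$. Define

$$U_{r+1}=\{u\in U_r:\ \alpha_r<|u-u'|\le\beta_r\text{ for some }u'\in U_r\}.$$

**High levels are rare.** We define deterministic families of subsets of $U$. Let $\mathcal W_0(u)=\{\{u\}\}$. Let $\mathcal W_{r+1}(u)$ consist of the unions $T\cup T'$ with $T\in\mathcal W_r(u)$, $T'\in\mathcal W_r(u')$, $u'\in U$ and $\alpha_r<|u-u'|\le\beta_r$. If $u\in U_r$, then some member of $\mathcal W_r(u)$ lies in $U_0$.

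Since $\beta_r+\alpha_r/4\le\alpha_{r+1}/4$, induction shows that members of $\mathcal W_r(u)$ lie in $B(u,\alpha_r/4)$. The two sets $T,T'$ above are therefore more than $\alpha_r/2$ apart, and each member of $\mathcal W_r(u)$ has $2^r$ points. Seen from any one of these points, the others form groups of sizes $2^s$, for $0\le s<r$. Group $s$ is at distance more than $\alpha_s/2\ge20\cdot2^{s+1}$. Listing the groups in order shows that the set is spread.

By (F1), $|\mathcal W_r(u)|\le N_r$, where $N_0=1$ and $N_{r+1}=N_r^2(5A\beta_r)^{d+1}$. Since $\log\beta_s\le C(s+1)^2$,

$$2^{-r}\log N_r\le(d+1)\sum_{s\ge0}2^{-s-1}\log(5A\beta_s)\le Cd\log(2A).$$

For $C_0$ large enough, $\Pr[u\in U_r]\le N_r(2\sqrt q)^{2^r}\le e^{-2^r}$.

At most $|X|(5A\alpha_r)^{d+1}$ points of $U$ are within $\alpha_r$ of $X\times\{0\}$. For fixed $X$, $d$ and $A$, this is $e^{O(r^2)}$. So for some $r$, with positive probability, none of these points lies in $U_r$. Fix such an outcome.

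**Building the graph.** For $s=r,r-1,\dots,0$, we construct a $2^{-s}$-Lipschitz function $F_s$ such that every point of $U_s$ is at distance more than $\alpha_s$ from its graph. Start with $F_r=0$.

Given $F=F_{s+1}$, write $\alpha=\alpha_s$ and $\beta=\beta_s$. Let $Q$ be the set of points of $U_s$ within $\alpha$ of the graph of $F$. Then $Q\cap U_{s+1}=\emptyset$, and $|t_u-F(z_u)|\le2\alpha$ for $u\in Q$. If $Q$ is empty, take $F_s=F$. Otherwise set

$$F_s(z)=F(z)+7\alpha\operatorname{clip}\Big(2-\frac8\beta\min_{u\in Q}|z-z_u|\Big).$$

The added term has slope at most $56\alpha/\beta\le2^{-s-1}$.

Suppose that $u'\in U_s$ is within $\alpha$ of a point $\hat z=(z,F_s(z))$. There is then $u\in Q$ with $|z-z_u|\le\beta/4$. This is clear if the added term is positive at $z$, and otherwise we may take $u=u'$. Hence

$$|u-u'|\le2\alpha+\sqrt2\,\beta/4+7\alpha+\alpha\le\beta.$$

Since $u\notin U_{s+1}$, this forces $|u-u'|\le\alpha$, and so $|u-\hat z|\le2\alpha$. In particular $|z-z_u|\le2\alpha\le\beta/8$, and the added term equals $7\alpha$ at $z$. But then $F_s(z)-t_u\ge7\alpha-2\alpha-2\alpha>2\alpha$, a contradiction.

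Every point of $\mathcal B^1\cup\mathcal B^2$ is within $1$ of $U_0$, so $F_0$ has the required property. ∎

### A.5 Sampling - Proof of Lemma 3

Rescale so that $r=1$. Put $\varepsilon=10^{-6}$, and let $V$ be an $\varepsilon$-net of $Y$.

**The sample.** Let $g$ be the standard Gaussian density on $\mathbb R^{D+1}$. Take a Poisson process on $\{1,\dots,n\}\times\mathbb R^{D+1}\times[0,\infty)$ whose intensity $\mu$ is counting measure times Lebesgue measure. For $v\in V$, put

$$\Omega(v)=\{(i,c,\ell):\ell<f_i(z_v)\,g(c-v)\}.$$

Let $S(v)$ be the set of labels $i$ of the Poisson points in $\Omega(v)$. We have

$$\mu(\Omega(v))=\|f(z_v)\|_1\le M,\qquad\mu(\Omega(v)\setminus\Omega(v'))\le2M|v-v'|,$$

$$\mu(\Omega(v)\cap\Omega(v'))\le Me^{-|v-v'|^2/8}.$$

The second bound uses $\|g(\cdot-v)-g(\cdot-v')\|_{L^1}\le|v-v'|$. For the third, bound the minimum of the two heights by their geometric mean, integrate in $c$, and apply Cauchy–Schwarz in $i$.

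Define two sets of bad points.

- Put $v$ in $\mathcal B^1$ if $|S(v)|>3M$, or if $|S(v)\setminus S(v')|>6M|v-v'|$ for some $v'\in V\cap B(v,1)$.
- Put $v$ in $\mathcal B^2$ if $|S(v)|<0.6\|f(z_v)\|_1-\varepsilon M$.

We verify (1). Let $T$ be spread. For each $u\in T$, fix a candidate bad point $v_u\in V\cap B(u,1)$, the way in which it fails, and the neighbor $v_u'$ if there is one. By (F1), there are at most $2(5A/\varepsilon)^{2(d+1)}$ choices per $u$. Since $|v_u-v_{u_j}|\ge16j$,

$$\sum_je^{j+1}\mu\big(\Omega(v_u)\cap\Omega(v_{u_j})\big)\le M\sum_{j\ge1}e^{j+1-32j^2}\le\varepsilon M/4.\tag{2}$$

**Upper tails.** A failure of the first kind puts at least $3\nu_u$ Poisson points in a fixed set $D_u\subseteq\Omega(v_u)$, where $\nu_u\ge\max(\mu(D_u),\varepsilon M)$. Here $\nu_u$ is $M$ or $2M|v_u-v_u'|$.

Let $N(\omega)$ be the number of sets $D_u$ containing $\omega$. Suppose $\omega\in D_u$ and $N(\omega)\ge2$, and let $j$ be the largest index with $\omega\in\Omega(v_{u_j})$. Then $N(\omega)\le j+1$. By (2),

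$$\int(e^{N}-1)\,d\mu\le\sum_{u\in T}\big((e-1)\nu_u+\varepsilon M/4\big)\le2\sum_{u\in T}\nu_u.$$

The left side is the logarithm of the exponential moment of the sum of the counts. By Markov's inequality, all the failures occur with probability at most $e^{-\sum_u\nu_u}\le e^{-\varepsilon M|T|}$.

**Lower tails.** Remove from each $\Omega(v_u)$ its intersections with the others. By (2), this removes measure at most $\varepsilon M/4$, and the remaining regions are disjoint. The numbers of labels seen in these regions are therefore independent, and they are lower bounds for the numbers $|S(v_u)|$.

Each is a sum of independent Bernoulli variables. Since $1-e^{-t}\ge0.6t$ on $[0,1]$, its mean lies between $0.6\|f(z_{v_u})\|_1-\varepsilon M/4$ and $M$. A failure of the second kind requires a downward deviation of at least $\varepsilon M/2$. By Chernoff's bound, all the failures occur with probability at most $e^{-\varepsilon^2M|T|/8}$.

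A union bound over the choices now proves (1) when $C_1(A)$ is large. Fix an outcome and a function $F$ given by Lemma 2, and write $\hat z=(z,F(z))$.

**The map $a$.** On $Z=V\setminus(\mathcal B^1\cup\mathcal B^2)$, the map $v\mapsto\mathbf 1_{S(v)}$ has $\operatorname{Lip}\le12M$. For pairs at distance more than $1$, this follows from $|S(v)|\le3M$. Apply Lemma 1 to obtain $\psi$. Each $\hat z$ is within $\varepsilon$ of some $v\in Z$, and then $\psi(\hat z)$ and $\mathbf 1_{S(v)}$ differ in at most $972\varepsilon M$ entries. In particular $\psi(\hat z)$ has at most $4M$ nonzeros. Define

$$a_i(z)=\psi_i(\hat z)\operatorname{clip}\big(2-2\operatorname{dist}(z,\{f_i>0\})\big).$$

The second factor vanishes if $f_i=0$ on $X\cap B(z,1)$. It equals $1$ for $i\in S(v)$, because $f_i(z_v)>0$. Hence

$$\|a(z)\|_1\ge|S(v)|-972\varepsilon M\ge0.6\|f(z)\|_1-974\varepsilon M.$$

At most $8M$ entries are involved in comparing two tokens. By Cauchy–Schwarz,

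$$\operatorname{Lip}(a)\le16M+\sqrt{8M}\cdot\sqrt2\cdot3\sqrt{12M/\varepsilon}\le CM.\qquad∎$$

### A.6 Tie breaking - Proof of Lemma 4

Dividing $w$ by $h$ and rescaling $X$, we may assume $h=1$ and $K=M$. Apply Lemma 1 to $\chi$ with accuracy $\varepsilon_0=\theta/162$. The resulting $\psi$ has at most $\theta M/2$ exceptional entries, and so has budget $2M$ on $X$.

Let $\Lambda\ge1$ be a large number depending only on $\theta$ and $A$. Put

$$\varepsilon=e^{-\Lambda},\qquad C_3=2+3/\sqrt{\varepsilon_0},\qquad\gamma=C_3\Lambda\varepsilon,\qquad\ell=\lceil s-\theta M/2\rceil-1.$$

We take $\Lambda$ large enough that $\varepsilon\le\varepsilon_0$ and $\gamma\le1$. Note that $d+1+\theta M/2\le\ell\le M$.

**The noise.** Let $V$ be an $\varepsilon$-net of $Y$. Let $G_1,\dots,G_n$ be independent centered Gaussian processes on $V$ with covariance $e^{-|v-v'|^2/2}$. Set $\zeta_i(v)=\operatorname{dist}(G_i(v),2\mathbb Z)\in[0,1]$.

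- Put $v$ in $\mathcal B^1$ if, for some $v'\in V\cap B(v,1)$,
$$\sum_{i:\,\psi_i(z_v)>0}(G_i(v)-G_i(v'))^2>\Lambda^2M|v-v'|^2.$$
- Put $v$ in $\mathcal B^2$ if, for some $\tau$ and some $S'\subseteq\{i:\psi_i(z_v)=1\}$ of size $\ell+1$,
$$\sum_{i\in S'}|w_i(z_v)+\zeta_i(v)-\tau|\le2\gamma M.$$

We verify (1) for a spread set $T$.

**Large increments.** Fix $v_u\in V\cap B(u,1)$ and $v_u'\in V\cap B(v_u,1)$, with $v_u'\ne v_u$, for each $u\in T$. The variables

$$I_{u,i}=\frac{G_i(v_u)-G_i(v_u')}{|v_u-v_u'|}$$

have variance at most $1$. The Hessian of $e^{-|x|^2/2}$ has operator norm at most $e^{-|x|^2/8}$ for $|x|\ge16$. The segments belonging to $u$ and $u_j$ are at least $16j$ apart. Integrating along them gives $|\operatorname{Cov}(I_{u,i},I_{u_j,i})|\le e^{-32j^2}$.

The Gaussian vector $I=(I_{u,i})$, restricted to pairs with $\psi_i(z_{v_u})>0$, therefore has covariance of norm at most $2$. Its dimension is at most $2M|T|$, so $\mathbb Ee^{\|I\|_2^2/8}\le2^{M|T|}$. Markov's inequality and (F1) bound the left side of (1) for $\mathcal B^1$ by $q_1^{|T|}$, where

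$$q_1=(5A/\varepsilon)^{2(d+1)}\big(2e^{-\Lambda^2/8}\big)^M\le\big(50A^2e^{2\Lambda-\Lambda^2/8}\big)^M.$$

**Near ties.** Fix $v_u$ and $S_u'$ for each $u$. There are at most $(5A/\varepsilon)^{d+1}4^M$ choices per $u$.

The covariance matrix of $(G_i(v_u))_{u\in T}$ has unit diagonal and off-diagonal row sums below $1/2$. We may thus represent the variables $G_i(v_u)$ as independent $N(0,1/2)$ variables plus an independent Gaussian remainder. Condition on the remainder. The variables $\zeta_i(v_u)$ become independent. Their densities are at most $2(\pi^{-1/2}+1/2)<3$, because the sum of a unimodal density over a coset of $2\mathbb Z$ is at most its maximum plus $1/2$.

Suppose $\ell+1$ numbers have total distance at most $2\gamma M$ from some $\tau$. Then they have total distance at most $4\gamma M$ from the one closest to $\tau$. An $\ell_1$ ball of that radius in $\mathbb R^\ell$ has volume $(8\gamma M)^\ell/\ell!$. The conditional probability of the failure at $u$ is therefore at most

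$$(\ell+1)\frac{(24\gamma M)^\ell}{\ell!}\le\Big(\frac{300\gamma}\theta\Big)^\ell\le\Big(\frac{300C_3\Lambda}\theta\Big)^M\varepsilon^{\,d+1+\theta M/2}.$$

These failures are conditionally independent. The left side of (1) for $\mathcal B^2$ is thus at most $q_2^{|T|}$, where

$$q_2=\big(6000\,AC_3\theta^{-1}\Lambda e^{-\theta\Lambda/2}\big)^M.$$

Since $d\le M$, the choice $\Lambda=C(A)\theta^{-1}\log(2/\theta)$ gives $q_1,q_2\le(2A)^{-C_0d}$. Fix an outcome and a function $F$ given by Lemma 2, and write $\hat z=(z,F(z))$.

**The perturbation.** On $V\setminus(\mathcal B^1\cup\mathcal B^2)$, set $W(v)=\psi(z_v)\circ\zeta(v)$. Then

$$\operatorname{Lip}_2(W)\le\big(\Lambda+3/\sqrt{\varepsilon_0}\big)\sqrt M\le(C_3-1)\Lambda\sqrt M.$$

For pairs at distance at most $1$, this follows from the definition of $\mathcal B^1$ and the bound on $\operatorname{Lip}_2(\psi)$. For other pairs, use $\|W(v)-W(v')\|_2\le2\sqrt M$.

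Extend $W$ by Kirszbraun's theorem, clip it to $[0,1]^n$, and define

$$\xi(z)=\chi(z)\circ W(\hat z).$$

Then $0\le\xi\le\chi$, and $\operatorname{Lip}(\xi)\le M+\sqrt{2M}\operatorname{Lip}_2(W)\le3C_3\Lambda M$.

Finally, let $z$, $S$ and $\tau$ be as in the statement. Choose $v\in V$ within $\varepsilon$ of $\hat z$; it is not bad. By Lemma 1, $S$ contains a set $S'$ of size $\ell+1$ on which $\psi(z_v)=1$. On $S'$ we have $\xi(z)=W(\hat z)$ and $W(v)=\zeta(v)$. Therefore

$$\sum_{i\in S'}|w_i(z)+\xi_i(z)-\tau|\ge2\gamma M-M\varepsilon-\sqrt M\operatorname{Lip}_2(W)\,\varepsilon\ge\gamma M.\qquad∎$$

### A.7 Linear budget - Proof of Proposition 2

Rescale $X$ so that $\operatorname{Lip}(p)+4k/\rho=1$. Then $\operatorname{Lip}(p)\le1$ and $\rho\ge4k$. Write $\sigma=\sigma(p(z))$, and let $M=\lceil\max(C_1d,1000k)\rceil$. For $r\in\{1,2,4,\dots\}$, put

$$X_r=\{z:r/2<\sigma<2r\}.$$

This set is empty unless $r<4k$.

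**One scale.** On a nonempty $X_r$, put $t=2r/M\le1/4$ and $f=\min(1,\bar p/t)$. Then $\|f\|_1\le M$ and $\operatorname{Lip}(f)\le M/r$. Let $a$ be given by Lemma 3, and define

$$v=(p-t)_++ta,\qquad u=\min(1,4v),\qquad l=(2p-1)_+.$$

We will choose a router between $l$ and $u$. Let $H$ and $\lambda$ be as in (F3) for $p(z)$. We have $u_i=1$ on $H$ and $l_i=0$ off $H$, so $l\le u$. Also $\sum_il_i\le k$.

We claim that $\sum_iu_i\ge k$. This is clear if $|H|\ge k$. Otherwise, Lemma 3 gives

$$t\sum_{i\notin H}a_i\ge0.6\sum_{i\notin H}\min(p_i,t)-\frac{tM}{1000}-tk\ge0.6\sum_{i\notin H}\min(p_i,t)-\frac r{250}.$$

Since $\lambda\ge\sigma/2>r/4$, it follows that $\sum_{i\notin H}v_i\ge0.6\lambda-r/250\ge\lambda/2$. Off $H$ we have $v_i\le\max(p_i,t)\le1/2$, and hence $u_i\ge2v_i$. So $\sum_iu_i\ge|H|+\lambda\ge k$, as claimed.

We can therefore define

$$b^r_i=\operatorname{median}(l_i,\tau,u_i),$$

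with $\tau=\tau(z)\in[0,1]$ chosen so that the entries sum to $k$. This router on $X_r$ has four properties.

- By (F2), $\operatorname{Lip}(b^r)\le2(\operatorname{Lip}(l)+\operatorname{Lip}(u))\le C$.
- At most $2k+\sigma/t\le2M$ entries of $p$ exceed $t$, so $b^r$ has budget $6M$.
- Since $b^r\ge l$, $p-l=\bar p$, and $b^r$ and $p$ have the same sum, $\|b^r-p\|_1\le2\|\bar p\|_1\le4r$.
- If $p_i(z)=1$, then $b_i^r(z)=1$. If $p_i$ vanishes on $X\cap B(z,\rho)$, then $b^r_i(z)=0$, because $r\le\rho$.

**Gluing the scales.** The functions $\omega_r=(1-|\log_2(\sigma/r)|)_+$ sum to $1$. Each is $(3/r)$-Lipschitz and vanishes off $X_r$. At most two are nonzero at any token. Set

$$b=\sum_r\omega_rb^r=p+\sum_r\omega_r\,(b^r-p).$$

This is a router with budget $12M$ that $\rho$-refines $p$. By the first and third properties, each term $\omega_r(b^r-p)$, extended by zero, is $C$-Lipschitz on $X$. By (F4), $\operatorname{Lip}(b)\le C$. ∎

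### A.8 Sharp budget - Proof of Proposition 3

Rescale so that $L=1$, and let $M=\lfloor C'(k+d)\rfloor$. If $M\le m$, take $y=b$. Otherwise put $s=m-k+2$ and $\theta=\eta/C'$. Then $d+2+\theta M\le s\le M$. Let $\gamma$ and $C_2$ be given by Lemma 4. Write $\sigma=\sigma(b(z))$, so that $\sigma\le M$, and define

$$J(z)=\{i:\bar b_i(z)\ge\eta\sigma/(12M)\}.$$

**Breaking ties at every scale.** We construct $w$ with $b\le w\le b+\bar b/2$ and $\operatorname{Lip}(w)\le(1+4C_2)^2$ such that

$$\sum_{i\in S}|w_i(z)-\tau|\ge\frac{\gamma^2\eta\,\sigma}{384}\qquad\text{for all }z,\ \tau,\text{ and }S\subseteq J(z)\text{ of size }s.\tag{3}$$

For $r\in\{1,2,4,\dots\}$, let $\omega_r$ be the piecewise linear function of $\sigma$ that equals $1$ on $[r,2r]$ and vanishes outside $(3r/4,9r/4)$. Put

$$h_r=\frac{\eta r}{12M},\qquad\chi^r=\omega_r\min(1,\bar b/h_r).$$

Then $\chi^r$ has budget $M$ and $\operatorname{Lip}(\chi^r)\le4M/r+1/h_r\le2/h_r$. If $r\le\sigma\le2r$, then $\chi^r(z)=1$ on $J(z)$. We proceed in two rounds. Within each round, the functions $\omega_r$ have disjoint supports.

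In the first round, take $r=1,4,16,\dots$. Apply Lemma 4 to $b$ and $\chi^r$ with $K=1$ and $h=h_r/4$. Add all the resulting perturbations to $b$, and call the result $w'$. By (F4), $\operatorname{Lip}(w')\le1+4C_2$. Where $r\le\sigma\le2r$ for such an $r$, the sums in (3) for $w'$ are at least $\gamma\eta r/48$.

In the second round, take $r=2,8,32,\dots$. Apply Lemma 4 to $w'$ and $\chi^r$ with $K=1+4C_2$ and $h=\gamma h_r/16$. Add the perturbations to $w'$ to obtain $w$. Where $r\le\sigma\le2r$ for such an $r$, the sums in (3) are at least $\gamma^2\eta r/192$.

It remains to check that the second round preserves the work of the first. Suppose $r_1\le\sigma\le2r_1$ for a first-round scale $r_1$. At most one second-round scale $r$ is active at this token. It satisfies $r<8r_1/3$, and hence $r\le2r_1$. Its perturbation has $\ell_1$ norm at most $\gamma\eta r/192\le\gamma\eta r_1/96$. The sums therefore remain at least $\gamma\eta r_1/96$, which proves (3). Each round adds between $0$ and $\bar b/4$, which gives the pointwise bounds on $w$.

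**Projection.** Set

$$\beta=\frac{4000}{(\gamma\eta)^2},\qquad y=\Pi(\beta w).$$

By (F2), $\operatorname{Lip}(y)\le2\beta\operatorname{Lip}(w)$. Fix $z$ and put $t=\sigma/(8M)\le1/8$. We claim that $y=\operatorname{clip}(\beta w-\tau)$ for some $\tau\in[\beta t,\beta-1]$.

At $\tau=\beta-1$, entry $i$ is at most $b_i$, since $1-w_i\ge(1-b_i)/2$. So the sum is at most $k$.

At $\tau=\beta t$, every entry with $b_i\ge2t$ is at least $\min(1,4b_i)$. Let $H$ and $\lambda$ be as in (F3) for $b(z)$. If $|H|\ge k$, the sum is at least $k$. Otherwise, the entries of $b$ below $2t$ have total mass at most $2tM=\sigma/4\le\lambda/2$. The sum is then at least $|H|+2(\lambda/2)\ge k$. This proves the claim.

If $b_i\in\{0,1\}$, then $w_i=b_i$, and the claim gives $y_i=b_i$. So $y$ $0$-refines $b$.

**The budget.** Suppose that $y(z)$ has more than $m$ nonzeros. At most $k-1$ of them equal $1$, so there is a set $S$ of $s$ fractional entries.

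We have $b_{[m+1]}\le k/(m+1)\le1-\eta/2$ and $w\le(1+b)/2$. Hence $\tau/\beta<w_{[m+1]}\le1-\eta/4$. Every $i$ with $y_i<1$ thus satisfies

$$b_i\le w_i<(\tau+1)/\beta\le1-\eta/8.$$

Every $i$ with $y_i>0$ satisfies $b_i\ge2w_i/3>2t/3=\sigma/(12M)$. Together these give $S\subseteq J(z)$. Moreover, since $y$ and $b$ have the same sum,

$$\beta\sum_{i\in S}\Big|w_i-\frac\tau\beta\Big|=\sum_{i\in S}y_i\le\sum_{i:\,y_i<1}y_i\le\sum_{i:\,y_i<1}b_i\le\frac8\eta\|\bar b\|_1\le\frac{8\sigma}\eta.$$

By the choice of $\beta$, this contradicts (3). ∎

### A.9 Sparsification of routers - Proof of Theorem 1

**Lipschitz routers.** For finite $X$, apply Proposition 2 and then Proposition 3.

For general $X$ and a finite $X'\subseteq X$, consider the maps in $P^X$ that satisfy the budget, refinement and Lipschitz conditions at the points of $X'$. This set is closed in the product topology. It is nonempty by the finite case, because refinement relative to $X'$ implies refinement relative to $X$ at those points. These sets have the finite intersection property and $P^X$ is compact. Any map in their intersection is the required router.

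**Smoothness.** Let $X$ be convex, and let $y$ be the router just obtained, with $\operatorname{Lip}(y)\le L'$. Extend $y$ to the closure of $X$ by continuity, and then to $\mathbb R^D$ by nearest-point projection. Put $y'=\Pi(2y)$, so that $\operatorname{Lip}(y')\le4L'$.

The threshold in this projection can be chosen in $[1/n,1-1/n]$. Indeed, let $j$ be the number of entries of $2y-1/n$ that are at least $1$. If $j<k$, then

$$\sum_i\operatorname{clip}(2y_i-1/n)\ge j+2(k-j)-1\ge k.$$

If $j\ge k$, the sum is trivially at least $k$. The same argument applied to $1-y$ shows that the sum at threshold $1-1/n$ is at most $k$.

Consequently, if $y_i(z)\in\{0,1\}$, then $y_i'$ has that same value throughout $B(z,1/(2nL'))$. Convolve $y'$ with a $C^\infty$ probability density supported in $B(0,1/(2nL'))$. The result is a $C^\infty$, $4L'$-Lipschitz map into $P$ that $0$-refines $y$. It therefore keeps the budget and the refinement property. ∎

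### A.10 Optimal Lipschitz constant - Proof of Corollary 1

**Upper bound.** Let $p(z)$ be the average over $B(z,\delta/4)$ of the hard top-$k$ mask, with ties broken by index. This router is $(\delta/2)$-faithful. Let $\kappa_d$ be the volume of the unit ball of $\mathbb R^d$. The uniform densities on $B(z,r)$ and $B(z',r)$ have $L^1$ distance at most

$$\frac{2\kappa_{d-1}}{\kappa_d\,r}|z-z'|\le\frac{C\sqrt d}r|z-z'|.$$

Hence $\operatorname{Lip}(p)\le Ck\sqrt d/\delta$. Apply Theorem 1 with $\rho=\delta/4$.

**Lower bound.** This is the standard isoperimetric argument. Take a $\delta$-net of a large cube $Q$. List each net point $k$ times as $c_1,\dots,c_n$, and set $x_i(z)=-|z-c_i|$. On $Q$ we have $x_{[k]}\ge-\delta$. So a Lipschitz $\delta$-faithful router has $y_i=0$ on $Q\setminus B(c_i,2\delta)$. If $B(c_i,3\delta)\subseteq Q$, integration by parts gives

$$d\int_Qy_i=-\int_Q\langle z-c_i,\nabla y_i\rangle\le2\delta\int_Q|\nabla y_i|.$$

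These experts carry the full mass $k$ at all points of $Q$ at distance at least $5\delta$ from its boundary. For a large cube, such points make up at least half of the volume. Hence $\sum_i|\nabla y_i|\ge kd/(4\delta)$ at some point of differentiability. At that point, for a standard Gaussian vector $g$,

$$\sqrt{2/\pi}\sum_i|\nabla y_i|=\mathbb E\sum_i|\langle\nabla y_i,g\rangle|\le\sqrt d\operatorname{Lip}(y).$$

The bound follows since $\sqrt{2/\pi}/4>1/6$. ∎

### A.11 Softmax layers - Proof of Corollary 2

We may assume $L>0$. We prove the statement with error $4\varepsilon$, which suffices. Let $p=\operatorname{softmax}(x)$ and $N=\lceil8/\varepsilon^2\rceil$. For a tuple $I=(i_1,\dots,i_N)$, put

$$\pi_I=\prod_jp_{i_j},\qquad D_I=\frac1N\sum_jE_{i_j}-\Phi.$$

Along a segment in score space with velocity $\dot x$, the derivative of $\log\pi_I$ is $\sum_j(\dot x_{i_j}-\langle p,\dot x\rangle)$. Under $\pi$, this has mean zero and variance at most $N\|\dot x\|_\infty^2$. Hence $\operatorname{Lip}(\pi)\le\sqrt NL$. The same computation with $N=1$ shows that $\Phi$ is $2L$-Lipschitz. So each $D_I$ is $3L$-Lipschitz.

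Let $c_I=\operatorname{clip}(2-2\|D_I\|/\varepsilon)$. Since $\mathbb E_\pi\|D_I\|^2\le1/N\le\varepsilon^2/8$, Markov's inequality gives $\sum_Ic_I\pi_I\ge1/2$. The probability vector $p'$ proportional to $(c_I\pi_I)_I$ therefore has $\operatorname{Lip}(p')\le CL/\varepsilon$.

Apply Theorem 1 to $p'$ with $k=1$, $\eta=1$ and $\rho=\varepsilon/L$. We obtain $y'$ with budget $\lceil2(d+1)\rceil$ and $\operatorname{Lip}(y')\le C(A)L/\varepsilon$. Whenever $y'_I(z)>0$, refinement gives $\|D_I(z)\|\le\varepsilon+3L\rho=4\varepsilon$.

Define $y$ by sharing each weight $y'_I$ equally among the $N$ entries of $I$. Then $y$ has budget $Cd/\varepsilon^2$, and $\Psi-\Phi=\sum_Iy'_ID_I$ has norm at most $4\varepsilon$.

If $|z-z'|\ge\rho$, the values of $\Psi-\Phi$ at $z$ and $z'$ differ by at most $8\varepsilon\le8L|z-z'|$. If $|z-z'|<\rho$, every tuple active at either token has $\|D_I(z)\|\le7\varepsilon$. The two values then differ by at most

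$$\big(7\varepsilon\operatorname{Lip}(y')+3L\big)|z-z'|\le C(A)L|z-z'|.$$

Since $\Phi$ is $2L$-Lipschitz, the result follows. ∎
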